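\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathsf{opt}}
\DeclareMathOperator*{\ex}{\mathbb{E}}
\DeclareMathOperator*{\pr}{\mathbb{P}}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sgn}{sign}

\title{Approximate Degree Lower Bounds for Distribution-Free\\ Agnostic SQ Learning in Any Constant Number of Rounds}
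\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gollakota, Karmalkar and Klivans showed that approximate degree lower bounds the cost of distribution-free agnostic learning from correlational statistical queries. They asked whether such bounds extend to general statistical queries (SQ). We give an extension, with a loss in the exponent, to learners of bounded adaptivity. Let a class be closed under pattern restrictions and have sufficiently large approximate degree $d$, and let $r\le\frac12\log\log d$. Then learning it to excess error $\frac16$ in $r$ rounds requires $2^{d^{\Omega(2^{-r})}}$ queries or inverse tolerance, even if correlational queries may be asked with unlimited adaptivity. So in any constant number of rounds, the polynomial method is optimal for every such class, up to a polynomial and a factor $\log n$ in the exponent.

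For halfspaces on $\{-1,1\}^n$ we prove the stronger bound $2^{\Omega(n/(r+1))}$, already without noise. It follows that weak learning of halfspaces with polynomial query complexity takes $\Omega(n/\log n)$ rounds, and we show that $O(n)$ rounds suffice for a computationally unbounded learner. The lower bounds carry over to locally private and communication-limited protocols. We prove no new bound for unlimited adaptivity.
\end{abstract}

\section{Introduction}

If every function in a Boolean class is pointwise close to a polynomial of degree $d$, then the class can be agnostically learned under any distribution in time $n^{O(d)}$ \cite{KKMS08}. Gollakota, Karmalkar and Klivans \cite{GKK20} proved a converse. For classes closed under renaming and negating variables, a learner that only estimates correlations $\ex[y\,\phi(x)]$ with the label needs complexity $2^{\Omega(d)}$, where $d$ is the approximate degree. They left open whether their bounds survive when the learner may ask arbitrary statistical queries.

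The difficulty is that each of their hard functions comes with its own distribution on $x$. A single batch of queries to that marginal can expose the relevant variables. This weakness is real: Diakonikolas, Kane and Ren \cite{DKR25} learn disjunctions, whose approximate degree is $\Theta(\sqrt n)$, with SQ complexity $2^{\tilde O(n^{1/3})}$. Their algorithm is highly adaptive. It repeatedly inspects the marginal, discards variables or examples, and inspects what remains. One would like to know whether there is a shortcut, and whether some class might allow a much larger saving.

We show that no class admits a superpolynomial saving in the exponent in a constant number of rounds. An \emph{$r$-round learner} may ask correlational queries with unlimited adaptivity, and may ask queries $\ex[\phi(x)]$ about the marginal in at most $r$ batches. Its \emph{complexity} is the larger of its number of queries and its inverse tolerance. The case $r=0$ is the model of \cite{GKK20}, and every SQ algorithm with $r$ rounds of adaptivity is covered. Precise definitions are in Section~\ref{sec:prelim}.

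\begin{theorem}\label{thm:agnostic}
Let $\cC=\bigcup_n\cC_n$ be closed under pattern restrictions. Suppose $\cC_k$ contains a function of $\frac12$-approximate degree $d$, where $d$ exceeds an absolute constant, and let $0\le r\le\frac12\log\log d$. Every $r$-round distribution-free agnostic learner for $\cC_{2k}$ with error $\opt+\frac16$ has complexity more than $2^{\kappa}$, where $\kappa=d^{2^{-r-7}}$.
\end{theorem}

The polynomial method gives complexity $n^{O(d)}$ with $r=0$. Hence such a class can be learned to excess error $\frac16$ with quasi-polynomial complexity in constantly many rounds if and only if its approximate degree is polylogarithmic (Corollary~\ref{cor:iff}).

For disjunctions the conclusion is stronger. Even when almost all labels are correct, the learner cannot do noticeably better than a coin.

\begin{theorem}\label{thm:or}
Let $n$ exceed an absolute constant, let $0\le r\le\frac12\log\log n$, and put $\kappa=n^{2^{-r-7}}$. For every $r$-round learner of complexity at most $2^\kappa$ there is a labeled distribution on $\{0,1\}^n$ with the following properties. Some monotone disjunction has error at most $1/\kappa$, but with probability at least $\frac9{10}$ the learner's hypothesis has error at least $\frac12-2^{-\kappa}$.
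\end{theorem}

The two $2^{\Omega(n)}$ bounds in \cite{GKK20} concern agnostic learning of halfspaces and PAC learning of intersections of two halfspaces. For these problems we can handle nearly linearly many rounds. In fact a single noiseless halfspace is already hard.

\begin{theorem}\label{thm:half}
For all $r\ge0$, every $r$-round distribution-free PAC learner for halfspaces on $\{-1,1\}^n$ with error $\frac13$ has complexity $\Omega(2^{n/(6(r+1))})$. A learner of complexity $\poly(n)$ with error $\frac12-1/\poly(n)$ needs $\Omega(n/\log n)$ rounds. If computation is unbounded, $O(n)$ rounds suffice for the latter task.
\end{theorem}

Theorems~\ref{thm:agnostic} and~\ref{thm:or} come from one construction, which keeps the marginal from giving away the target for $r$ rounds. We start with a pair of distributions whose low-degree moments agree. A random mask hides everything about them except those moments, but the marginal now reveals the mask. We cancel this leak by adding a \emph{patch}: a small amount of probability on denser examples, chosen so that the low-degree moments no longer depend on the mask. A learner could recognize the patch by its density and discard it, so we hide it under a second mask. That mask needs its own patch, and so on. Each round lets the learner remove only the outermost mask. Each patch roughly squares the number of ones in an example, which accounts for the factor $2^{-r}$.

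Theorem~\ref{thm:half} uses a different and shorter construction. The examples lie very close to a hidden line in the plane, and each round reveals only a few more digits of that line.

These results answer the question of \cite{GKK20} only in part. We do not know whether the exponent in Theorem~\ref{thm:agnostic} must tend to zero as $r$ grows. An exponent independent of $r$ would be a major step towards an exponential SQ lower bound for disjunctions, which we do not prove. We also do not extend the threshold degree theorem of \cite{GKK20} to all classes.

\subsection{Related and prior work}

\paragraph{Beyond the polynomial method}
Besides \cite{DKR25}, Alman, Patel and Servedio \cite{APS26} learn intersections of two halfspaces from random examples in time $2^{\tilde O(\sqrt n)}$, although this class has threshold degree $\Omega(n)$. Patel \cite{Pat26} separates distribution-free SQ complexity from dimension complexity. For agnostic learning of disjunctions by unrestricted SQ algorithms, the best lower bound we know of is Feldman's \cite{Fel12}. It is quasi-polynomial, and it needs the excess error to tend to zero.

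\paragraph{Lower bounds on adaptivity}
Kasiviswanathan et al.\ \cite{KLNRS11} separated adaptive from non-adaptive SQ learning using masked parities. Joseph, Mao, Neel and Roth \cite{JMNR19} gave a round hierarchy for locally private protocols using pointer chasing. For natural classes, Daniely and Feldman \cite{DF19} proved exponential one-round lower bounds for halfspaces and decision lists, and Dagan and Feldman \cite{DF20} did so for halfspaces with a margin. Feldman \cite{Fel08} had shown that halfspaces are hard for correlational queries. Together with \cite{GKK20}, these are the closest results to ours.

\paragraph{Techniques}
Several ingredients are standard. Revealing one secret per round goes back at least to Nemirovski \cite{Nem94}. SQ lower bounds by moment matching are due to Diakonikolas, Kane and Stewart \cite{DKS17}, and Lemma~\ref{lem:hide} is a high-degree likelihood ratio estimate of the kind used in \cite{BBHLS21}. Matching the moments of Poisson mixtures by duality is familiar from \cite{WY16}. Embedding OR at a sensitive input is from \cite{NS94}. Our hidden line is a real, multi-scale relative of Feldman's lines over a finite field \cite{Fel17}, and Lemma~\ref{lem:radon} is the classical smoothing property of the Radon transform \cite{Nat86}. The upper bound in Theorem~\ref{thm:half} counts rounds in the outlier removal method of \cite{BFKV98,DV04}. The alternation of masks and patches is, to our knowledge, new.

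\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
Logarithms are to base two, and $\one$ is the all-ones vector. For a signed measure $\Lambda$ we write $\Lambda^+$ and $\Lambda^-$ for its positive and negative parts, $|\Lambda|=\Lambda^++\Lambda^-$, and $\|\Lambda\|$ for the mass of $|\Lambda|$. The integral of $\phi$ is $\Lambda(\phi)$, the image of $\Lambda$ under a map $T$ is $T\Lambda$, and $\delta_z$ is the unit mass at $z$.

\subsection{Learning in the statistical query model}

Let $\cD$ be a distribution of pairs $(x,y)\in\cX\times\{-1,1\}$. A statistical query \cite{Kea98} of tolerance $\tau$ is a function of $(x,y)$ with values in $[-1,1]$. The oracle may return any number within $\tau$ of its expectation. The query is \emph{correlational} if it has the form $y\phi(x)$, and \emph{marginal} if it has the form $\phi(x)$. Every query is the sum of one query of each kind, so it can be answered by two such queries of tolerance $\tau/2$.

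\begin{definition}
An \emph{$r$-round learner} is a randomized, computationally unbounded algorithm that asks correlational and marginal queries. Its marginal queries come in at most $r$ batches, and all queries of a batch are chosen before any of them is answered. Correlational queries are unrestricted. If it asks at most $Q$ queries, of tolerance $\tau$, its \emph{complexity} is $\max(Q,1/\tau)$.
\end{definition}

The output is a function $h:\cX\to[-1,1]$, viewed as a randomized classifier with error $(1-\ex[y\,h(x)])/2$. We write $\opt$ for the least error of a function in the class. A distribution-free agnostic learner must meet its error guarantee with probability at least $\frac12$, for every $\cD$ and every valid oracle. A PAC learner need do so only when $\opt=0$. In lower bounds we are free to decrease $\tau$, since this only restricts the oracle.

Both of our constructions use the following lemma.

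\begin{lemma}\label{lem:rounds}
Let $\omega=(\omega_1,\dots,\omega_{r+1})$ have independent components, and let $\cD_\omega$ be a labeled distribution for each $\omega$. Suppose there are functions $a_1,\dots,a_r$ such that for every $\phi:\cX\to[-1,1]$:
\begin{enumerate}[(i)]
\item for each $i\le r$ and each fixing of $\omega_1,\dots,\omega_{i-1}$, we have $|\ex_{\cD_\omega}[\phi(x)]-a_i(\phi,\omega_1,\dots,\omega_i)|\le\tau$ with probability at least $1-p$;
\item for each fixing of $\omega_1,\dots,\omega_r$, we have $|\ex_{\cD_\omega}[y\phi(x)]|\le\tau$ with probability at least $1-p$.
\end{enumerate}
Then for a suitable valid oracle, any $r$-round learner with $Q$ queries of tolerance $\tau$ has error at least $(1-\tau)/2$ with probability at least $1-(Q+1)p$, over $\omega$ and its coins.
\end{lemma}

\begin{proof}
Fix the coins. Consider the run in which correlational queries are answered by $0$ and queries in batch $i$ are answered by $a_i$. In this run, everything up to and including the choice of batch $i$ is determined by $\omega_1,\dots,\omega_{i-1}$. The whole run, including the output $h$, is determined by $\omega_1,\dots,\omega_r$. So each answer is invalid with probability at most $p$, and $|\ex[y\,h(x)]|>\tau$ with probability at most $p$. The valid oracle gives these answers whenever they are valid, and the true expectation otherwise. A union bound finishes the proof.
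\end{proof}

\subsection{Approximate degree and pattern restrictions}

The \emph{$\epsilon$-approximate degree} of $f:\{-1,1\}^k\to\{-1,1\}$ is the least degree of a real polynomial within $\epsilon$ of $f$ at every point. Changing the constant $\epsilon\in(0,1)$ changes it by at most a constant factor. Following \cite{GKK20}, a class $\cC=\bigcup_n\cC_n$ is \emph{closed under pattern restrictions} if $x\mapsto f(x_V\oplus w)$ belongs to $\cC_n$ whenever $f\in\cC_k$, $k$ divides $n$, $V\subseteq[n]$ has size $k$, and $w\in\{-1,1\}^k$. Here $x_V$ lists the coordinates in $V$ in order, and $\oplus$ is the coordinatewise product.

\begin{theorem}[Huang \cite{Hua19}]\label{thm:huang}
If $f:\{-1,1\}^k\to\{-1,1\}$ has degree at least $d$ as a multilinear polynomial, then there is an input with at least $\sqrt d$ coordinates such that flipping any one of them changes $f$.
\end{theorem}

\subsection{Moment matching}

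Fix an integer $K$. For finitely supported signed measures on a Euclidean space, write $\Lambda\equiv\Lambda'$ if $\Lambda(P)=\Lambda'(P)$ for every polynomial $P$ of degree at most $K$. Affine maps preserve this relation.

\begin{lemma}\label{lem:dual}
Let $G$ be compact, and let $\Lambda$ satisfy $|\Lambda(P)|\le\eta\max_G|P|$ for all $P$ of degree at most $K$. Then $\Lambda\equiv\nu$ for a finitely supported signed measure $\nu$ on $G$ with $\|\nu\|\le\eta$.
\end{lemma}

\begin{proof}
The functionals $P\mapsto\pm\eta P(z)$, for $z\in G$, have a compact convex hull in a finite-dimensional space. By hypothesis no polynomial separates $\Lambda$ from this hull, so $\Lambda$ lies in it.
\end{proof}

We use two classical inequalities \cite{BE95} for a polynomial $p$ of degree at most $D\ge1$ with $|p|\le1$ on $[-1,1]$. Markov's inequality says that $|p'|\le D^2$ on $[-1,1]$. Bernstein's growth bound gives $|p(z)|\le(|z|+\sqrt{1+|z|^2})^D\le e^{D|z|}$ for complex $z$. By Cauchy's estimate on the circle $|z|=1/D$,
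\begin{equation}\label{eq:coef}
\text{the coefficient of $z^t$ in $p$ has absolute value at most } eD^t.
\end{equation}

\subsection{Poisson mixtures}

For a finite set $U$ and $\theta\in\R_{\ge0}^U$, let $\Poi(\theta)$ be the law of independent Poisson counts $(N_z)_{z\in U}$ with means $\theta(z)$. For a finitely supported signed measure $\Lambda$ on such vectors, put $\Poi(\Lambda)=\sum_\theta\Lambda(\{\theta\})\Poi(\theta)$.

Let $\rho$ be a positive vector, and suppose $|\Delta|\le\rho$ coordinatewise. The density of $\Poi(\rho+\Delta)$ with respect to $\Poi(\rho)$ is
\[
L_\Delta=\prod_z\bigl(1+\Delta(z)/\rho(z)\bigr)^{N_z}e^{-\Delta(z)}.
\]
The Poisson generating function gives, under $\Poi(\rho)$,
\begin{align}
\ex[L_\Delta L_{\Delta'}]&=\exp\Bigl(\sum_z\frac{\Delta(z)\Delta'(z)}{\rho(z)}\Bigr),\label{eq:inner}\\
\ex[L_\Delta^K]&\le\exp\Bigl(K^2\sum_z\frac{\Delta(z)^2}{\rho(z)}\Bigr)\qquad\text{if }|\Delta|\le\rho/K.\label{eq:moment}
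\end{align}
For \eqref{eq:moment}, put $u=\Delta(z)/\rho(z)$. Coordinate $z$ contributes $\rho(z)((1+u)^K-1-Ku)$ to the exponent, and $(1+u)^K\le e^{Ku}\le1+Ku+K^2u^2$ when $|Ku|\le1$.

\section{Main theorem: hiding the marginal for \texorpdfstring{$r$}{r} rounds}

We state the construction for vectors of counts. The Boolean examples of the next section are functions of these counts, so hardness transfers to them.

\begin{theorem}\label{thm:main}
Let $r\ge0$ and $K\ge\max(5000,100r)$ be integers, and let $\mu\in[1,K]$. Put $s=K^{2^{r+5}}$ and $U=[s]\times\{-1,1\}^{r+1}$. There is a random pair $(V,\cD)$, where $V\subseteq U$ has one element in each block $\{i\}\times\{-1,1\}^{r+1}$ and $\cD$ is a distribution on $\N^U\times\{-1,1\}$, with the following properties.
\begin{enumerate}[(a)]
\item $\cD$ is a mixture with a component of weight at least $1-1/K$ in which $y$ is uniform, $\sum_{z\in V}N_z=0$ given $y=-1$, and $\sum_{z\in V}N_z$ is Poisson with mean $\mu$ given $y=1$.
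\item For a suitable valid oracle, every $r$-round learner of complexity at most $2^{K/2}$ has error at least $\frac12-2^{-K/2}$ on $\cD$ with probability at least $\frac9{10}$.
\end{enumerate}
\end{theorem}

Put $U_0=[s]$ and $U_j=U_{j-1}\times\{-1,1\}$, so that $U=U_{r+1}$. For $j\ge1$ define
\[
W_1=K^5,\qquad W_{j+1}=K^{11}W_j^2,\qquad q_j=W_j/|U_j|.
\]
Then $W_j=K^{2^{j+3}-11}$, so $W_j^2\le s$ for $j\le r+1$. Consequently
\begin{equation}\label{eq:params}
q_j^2\,|U_{j-1}|\le1\quad(j\le r+1),\qquad\qquad 2q_j\le\frac{4K^{10}W_j^2}{|U_j|}\le\frac{q_{j+1}}4 .
\end{equation}
Call a vector in $\R^{U_j}$ \emph{small} if its entries lie in $[0,q_{j+1}/4]$.

\subsection{Masks}

For $1\le j\le r+1$ let $w_j\in\{-1,1\}^{U_{j-1}}$ be independent uniformly random \emph{masks}. Define the affine map $T_j:\R^{U_{j-1}}\to\R^{U_j}$ by
\[
(T_j\theta)(z,\sigma)=q_j+\sigma\,w_j(z)\,(\theta(z)-q_j).
\]
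Thus $z$ has two children. The \emph{selected} child $(z,w_j(z))$ receives the value $\theta(z)$, and the other receives $2q_j-\theta(z)$. By \eqref{eq:params}, $T_j$ maps small vectors to small vectors. Write $T_{>j}=T_{r+1}\circ\dots\circ T_{j+1}$, which is the identity for $j=r+1$.

The first lemma says that masks the learner already knows give it little extra information.

\begin{lemma}\label{lem:transfer}
Let $1\le j\le r+1$, fix $w_{j+1},\dots,w_{r+1}$, and let $0<a\le q_{j+1}/4$. Put $\rho=T_{>j}(a\one)$, and for $\Delta\in\R^{U_j}$ put $\tilde\Delta=T_{>j}(a\one+\Delta)-\rho$. There is $c\in[1,2]$ such that for all $\Delta,\Delta'$,
\[
\sum_{z\in U}\frac{\tilde\Delta(z)\tilde\Delta'(z)}{\rho(z)}=\frac ca\,\langle\Delta,\Delta'\rangle
\qquad\text{and}\qquad
\max_{z\in U}\frac{|\tilde\Delta(z)|}{\rho(z)}\le\frac{\|\Delta\|_\infty}a .
\]
\end{lemma}

\begin{proof}
If $z\in U$ descends from $z_0\in U_j$, then $\tilde\Delta(z)=\pm\Delta(z_0)$, with a sign that does not depend on $\Delta$. The multiset of values of $\rho$ on the descendants of $z_0$ is the same for all $z_0$. It starts as $\{a\}$. The map $T_{j+i}$ keeps the existing values and adds $2^{i-1}$ new ones, each at least $q_{j+i}\ge4^ia$. Hence $\rho\ge a$, and the sum of $a/\rho(z)$ over the descendants of $z_0$ is a number $c$ between $1$ and $1+\sum_{i\ge1}2^{i-1}4^{-i}\le2$.
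\end{proof}

The second lemma says that an unknown mask hides everything except low-degree moments.

\begin{lemma}\label{lem:hide}
Let $1\le j\le r+1$ and fix $w_{j+1},\dots,w_{r+1}$. Let $\Psi\equiv0$ be a fixed finitely supported signed measure on small vectors in $\R^{U_{j-1}}$. For every $\phi:\N^U\to[-1,1]$,
\[
\ex_{w_j}\Bigl[\bigl(\Poi(T_{>j}T_j\Psi)(\phi)\bigr)^2\Bigr]\le\|\Psi\|^2\,4^{-K}.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:transfer} with $a=q_j$, and work in $L^2(\Poi(\rho))$. Let $g_w$ be the density of $\Poi(T_{>j}T_j\Psi)$ when $w_j=w$. By \eqref{eq:inner},
\[
\langle g_w,g_{w'}\rangle=\iint e^{X}\,d\Psi(\theta)\,d\Psi(\theta'),\qquad
X=\frac{2c}{q_j}\sum_{z\in U_{j-1}}w(z)w'(z)(\theta(z)-q_j)(\theta'(z)-q_j).
\]
Since $X^t$ has degree at most $t$ in $\theta$ and $\Psi\equiv0$, we may replace $e^X$ by $\sum_{t>K}X^t/t!$.

Let $w,w'$ be independent and uniform. For fixed $\theta,\theta'$, the variable $X$ is a Rademacher sum with coefficients at most $4q_j$ in absolute value. By \eqref{eq:params} their Euclidean norm is at most $4$. Khintchine's inequality gives $\|X\|_{2t}\le4\sqrt{2t}\le6\sqrt t$. Since $K\ge5000$,
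\[
\Bigl\|\sum_{t>K}\frac{X^t}{t!}\Bigr\|_2\le\sum_{t>K}\Bigl(\frac{6e}{\sqrt t}\Bigr)^t\le\sum_{t>K}4^{-t}\le4^{-K}.
\]
By Minkowski's inequality, $(\ex\langle g_w,g_{w'}\rangle^2)^{1/2}\le\|\Psi\|^24^{-K}$. The left side is the Hilbert--Schmidt norm of the operator $\Gamma=\ex_w[g_w\otimes g_w]$. The quantity to be bounded is $\langle\phi,\Gamma\phi\rangle$, and $\|\phi\|_2\le1$.
\end{proof}

\subsection{Patches}

The low-degree moments of a masked measure depend on the mask. We now remove this dependence by adding a measure of small mass. The added measure is signed, but the Poisson mixture it defines is nonnegative up to an exponentially small error. A \emph{constant vector} is a multiple of $\one$.

\begin{lemma}\label{lem:patch}
Let $1\le j\le r$. Let $\Lambda^*_{j-1}$ be a fixed, finitely supported, nonnegative measure of mass at most $2$ on small constant vectors in $\R^{U_{j-1}}$. There are finitely supported measures $\Lambda_j^*$ and $B_j$ on small vectors in $\R^{U_j}$ such that:
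\begin{enumerate}[(a)]
\item $\Lambda_j^*$ is nonnegative, is supported on constant vectors, and depends on no mask;
\item $B_j$ is signed, depends only on $w_j$, has nonnegative total mass, and has $\|B_j\|\le96/K^2$;
\item $T_j\Lambda^*_{j-1}+B_j\equiv\Lambda_j^*$;
\item for all masks, the negative part of $\Poi(T_{>j}B_j)$ has mass at most $2^{-K}/K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $W=W_j$ and $v(z,\sigma)=\sigma w_j(z)$. Identify a point $(\alpha,\gamma)\in\R^2$ with the vector $(\alpha\one+\gamma v)/|U_j|$. Under this identification, $T_j\Lambda^*_{j-1}$ is a measure $\Pi$ on the segment $\{W\}\times[-W,W]$, and $\Pi$ does not depend on $w_j$. Put $A=K^5W$ and
\[
G=\{(W+A^2\xi^2,\;A\xi\zeta/K):\xi,\zeta\in[-1,1]\}.
\]
Points of $G$ satisfy $1\le\alpha\le2A^2$ and $|\gamma|\le\sqrt\alpha/K$. By \eqref{eq:params}, both $(\alpha,\gamma)$ and $(\alpha,0)$ are then small vectors.

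Let $P(\alpha,\gamma)=\sum p_{i,t}(\alpha-W)^i\gamma^t$ have degree at most $K$, with $|P|\le1$ on $G$. The polynomial $P(W+A^2\xi^2,A\xi\zeta/K)$ has degree at most $2K$ in $\xi$ and at most $K$ in $\zeta$. Its coefficient of $\xi^t\zeta^t$ is $p_{0,t}(A/K)^t$. Applying \eqref{eq:coef} in each variable bounds this coefficient by $e^2(2K^2)^t$. So for $|\gamma|\le W$,
\[
|P(W,\gamma)-P(W,0)|\le e^2\sum_{t\ge1}\Bigl(\frac{2K^3W}{A}\Bigr)^t\le\frac{16}{K^2}.
\]
By Lemma~\ref{lem:dual} there is a signed measure $\nu$ on $G$, independent of the masks, with
\[
\Pi-\|\Pi\|\,\delta_{(W,0)}\equiv\nu,\qquad\|\nu\|\le32/K^2 .
\]
In particular $\nu$ has total mass zero. Let $\bar\nu$ be the image of $|\nu|$ under $(\alpha,\gamma)\mapsto(\alpha,0)$. Define
\[
B_j=2\bar\nu-\nu,\qquad\Lambda_j^*=\|\Pi\|\,\delta_{(W,0)}+2\bar\nu .
\]
Parts (a), (b) and (c) follow directly.

For (d), consider an atom $(\alpha,\gamma)$ of $\nu$ whose weight has absolute value $m$. Apply Lemma~\ref{lem:transfer} with $a=\alpha/|U_j|$ and $\Delta=\gamma v/|U_j|$. This gives $|\tilde\Delta|\le\rho/K$ and $\sum\tilde\Delta^2/\rho\le2\gamma^2/\alpha\le2/K^2$. By \eqref{eq:moment}, the density $L=L_{\tilde\Delta}$ satisfies $\ex[L^K]\le e^2$. The atom contributes at least $m(2-L)\Poi(\rho)$ to $\Poi(T_{>j}B_j)$, and
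\[
\ex[\max(L-2,0)]\le2^{1-K}\ex[L^K]\le15\cdot2^{-K}.
\]
Summing over atoms bounds the negative part by $480\cdot2^{-K}/K^2\le2^{-K}/K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{The labels}
In this paragraph a number $\alpha$ stands for the constant vector $\alpha\one/s\in\R^{U_0}$. This vector is small for $\alpha\in[0,K^5/8]$. By Markov's inequality, every $P$ of degree at most $K$ satisfies
\[
|P(\mu)-P(0)|\le\frac{16\mu}{K^3}\max_{[0,K^5/8]}|P|.
\]
Lemma~\ref{lem:dual} gives a signed measure $\nu_0$ on $[0,K^5/8]$ with $\nu_0\equiv\delta_\mu-\delta_0$ and $\|\nu_0\|\le16/K^2$. Define
\[
H_{1}=\tfrac12(\delta_\mu+\nu_0^-),\qquad H_{-1}=\tfrac12(\delta_0+\nu_0^+),\qquad
\Lambda_0=\Lambda_0^*=H_1+H_{-1},\qquad\Psi_0=H_1-H_{-1}.
\]
Then $\Psi_0\equiv0$, and $\Lambda_0$ has mass between $1$ and $1+8/K^2$.

\paragraph{The layers}
For $j=1,\dots,r$, obtain $\Lambda_j^*$ and $B_j$ from Lemma~\ref{lem:patch}, and put
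\[
\Lambda_j=T_j\Lambda_{j-1}+B_j .
\]
Finally put $\Lambda_{r+1}=T_{r+1}\Lambda_r$. By induction, for $j\le r$ the measure $\Lambda_j$ depends only on $w_1,\dots,w_j$, and
\[
\Lambda_j\equiv\Lambda_j^*,\qquad\|\Lambda_j^*\|\le\|\Lambda_j\|\le1+\frac{8+96j}{K^2}\le1+\frac{0.97}K .
\]
In particular the mass hypothesis of Lemma~\ref{lem:patch} holds at each step. The total mass $M$ of $\Lambda_{r+1}$ equals that of $\Lambda_r^*$. So $M$ depends on no mask, and $1\le M\le1+0.97/K$.

\paragraph{The distribution}
Give label $y$ the nonnegative measure
\[
\Poi(T_{>0}H_y)+\frac12\sum_{j=1}^r\Poi(T_{>j}B_j)^+ .
\]
Let $Z$ be the total mass over both labels, and let $\cD$ be the result of dividing by $Z$. Without the positive parts, the sum over labels would be $\Poi(\Lambda_{r+1})$. By Lemma~\ref{lem:patch}(d), taking positive parts adds a nonnegative measure of mass $Z-M\le2^{-K}$. Hence $1\le Z\le1+1/K$, and for $|\phi|\le1$,
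\begin{align}
\Bigl|\ex_\cD[\phi]-\frac1M\Poi(\Lambda_{r+1})(\phi)\Bigr|&\le2\cdot2^{-K},\label{eq:marg}\\
\ex_\cD[y\phi]&=\frac1Z\Poi(T_{>0}\Psi_0)(\phi).\label{eq:corr}
\end{align}

Let $V$ consist of the elements reached from $U_0$ by always moving to the selected child. The restriction of $T_{>0}\theta$ to $V$ is $\theta$. The terms $\frac12\delta_\mu$ and $\frac12\delta_0$ therefore give the component required in (a), with weight $1/Z\ge1-1/K$.

\paragraph{The answers}
We apply Lemma~\ref{lem:rounds} with $\tau=2^{-K/2}$ and $(\omega_1,\dots,\omega_{r+1})=(w_{r+1},\dots,w_1)$. For batch $i\le r$ put $j=r+2-i$. Unrolling the recursion gives
\[
\Lambda_{r+1}=\underbrace{T_{>j}T_j\Lambda^*_{j-1}+\sum_{l=j}^rT_{>l}B_l}_{\textstyle R_j}\;+\;T_{>j}T_j(\Lambda_{j-1}-\Lambda^*_{j-1}).
\]
The measure $R_j$ depends only on $w_j,\dots,w_{r+1}$, that is, on $\omega_1,\dots,\omega_i$. Answer a query $\phi$ in this batch by $\Poi(R_j)(\phi)/M$.

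Fix all masks except $w_j$. Then $\Psi=\Lambda_{j-1}-\Lambda^*_{j-1}$ is fixed, $\Psi\equiv0$, and $\|\Psi\|\le4$. By Lemma~\ref{lem:hide} and Chebyshev's inequality, $|\Poi(T_{>j}T_j\Psi)(\phi)|\le\tau/2$ except with probability at most $64\cdot4^{-K}/\tau^2=64\cdot2^{-K}$. Together with \eqref{eq:marg}, this proves condition (i) with $p=64\cdot2^{-K}$.

Condition (ii) follows in the same way from \eqref{eq:corr} and Lemma~\ref{lem:hide}, with $j=1$ and $\Psi=\Psi_0$. Since $(2^{K/2}+1)p\le\frac1{10}$, part (b) follows.\qed

\section{SQ lower bounds for agnostic learning in terms of approximate degree}

We begin with disjunctions, for which the main theorem applies directly.

\begin{proof}[Proof of Theorem~\ref{thm:or}]
Take $K=\lfloor\kappa^2\rfloor$. Since $2^r\le\sqrt{\log n}$, we have $\kappa^2\ge2^{\sqrt{\log n}/64}$. So for large $n$,
\[
K\ge\max(5000,100r,2\kappa),\qquad s=K^{2^{r+5}}\le\sqrt n,\qquad 2^{r+1}s\le n .
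\]
Apply Theorem~\ref{thm:main} with $\mu=\ln K$. For $z\in U$ let $x_z=1$ if $N_z\ge1$, and $x_z=0$ otherwise. Pad with zeros to length $n$. By part (a), the disjunction of the variables in $V$ has error at most $\frac12e^{-\mu}+1/K\le1/\kappa$.

A query or hypothesis on $x$ is also a query or hypothesis on the counts. So part (b) applies, and averaging over $(V,\cD)$ gives the required distribution.
\end{proof}

For a general class we place the same instance on the sensitive coordinates of a function of large degree.

\begin{proof}[Proof of Theorem~\ref{thm:agnostic}]
Take $K=\lfloor\kappa^2\rfloor$. As above, $K\ge\max(5000,100r,2\kappa)$, $s\le\sqrt d$, and $2^{r+1}s\le d\le k$. Let $f\in\cC_k$ have approximate degree $d$. Its exact degree is at least $d$. By Theorem~\ref{thm:huang} there are an input $x^*$ and a set $I$ of $s$ coordinates such that flipping any one coordinate of $I$ changes $f(x^*)$.

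Apply Theorem~\ref{thm:main} with $\mu=1$, identifying $I$ with $[s]$. Build an example by going through $i=1,\dots,k$ in order. If $i\notin I$, write the single bit $x_i^*$. If $i\in I$, write one bit for each element $z$ of block $i$, equal to $x_i^*$ if $N_z=0$ and to $-x_i^*$ otherwise. This uses at most $2k$ bits, and we pad to exactly $2k$. Give the example the label $-yf(x^*)$.

Let $V'$ consist of the single bits together with the bits indexed by $V$. The function $x\mapsto f(x_{V'})$ lies in $\cC_{2k}$. On the component in part (a), it is always correct when $y=-1$. When $y=1$ it is correct whenever the counts in $V$ sum to exactly one, which has probability $1/e$. Hence
\[
\opt\le\tfrac12(1-1/e)+1/K<0.317 .
\]
By part (b), a learner of complexity at most $2^\kappa$ has error at least $\frac12-2^{-K/2}>0.317+\frac16$ with probability at least $\frac9{10}$. So it is not an agnostic learner with error $\opt+\frac16$.
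\end{proof}

\begin{corollary}\label{cor:iff}
Let $\cC$ be closed under pattern restrictions, and let $d(n)$ be the largest $\frac12$-approximate degree of a function in $\cC_n$. The following are equivalent.
\begin{enumerate}[(a)]
\item $d(n)\le\polylog n$.
\item For some constant $r$, there are $r$-round distribution-free agnostic learners for $\cC_n$ with error $\opt+\frac16$ and complexity $2^{\polylog n}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:agnostic} shows that (b) implies (a). For the converse, approximate each $f\in\cC_n$ within $\frac1{10}$ by a multilinear polynomial of degree $D=O(d(n))$. By Parseval and Cauchy--Schwarz, the absolute values of its coefficients sum to at most $1.1(n+1)^{D/2}$.

Query the correlation of $y$ with every monomial of degree at most $D$, with tolerance $(n+1)^{-D/2}/20$. This determines $\ex[yf(x)]$ within $0.155$ for every $f\in\cC_n$. The function with the largest estimate has error at most $\opt+0.155$. This learner has complexity $n^{O(d(n))}$ and asks no marginal queries.
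\end{proof}

Disjunctions belong to the usual classes of DNF formulas, decision lists, majorities of subsets of literals, and $\mathsf{AC}^0$ circuits, or can be written in them after adding constant variables. Theorem~\ref{thm:or} therefore applies to agnostic learning of all of these. Whenever $d(n)=n^{\Omega(1)}$, Theorem~\ref{thm:agnostic} shows that quasi-polynomial complexity requires $\Omega(\log\log n)$ rounds.

\section{SQ lower bounds for PAC learning halfspaces}

For a bounded measurable $\phi:[0,1]\times\R\to\R$, let $R\phi(\alpha,\beta)=\int_0^1\phi(u,\alpha u+\beta)\,du$ be its average along a line. However rough $\phi$ is, a small shift changes this average very little for most lines.

\begin{lemma}\label{lem:radon}
Let $|\phi|\le1$ and $|h_1|+|h_2|\le4\delta\le1$. For $(\alpha,\beta)$ uniform in $[0,1]^2$,
\[
\ex\bigl[(R\phi(\alpha+h_1,\beta+h_2)-R\phi(\alpha,\beta))^2\bigr]\le202\,\delta .
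\]
\end{lemma}

\begin{proof}
Only the values of $\phi$ on $[0,1]\times[-1,3]$ matter, so assume it vanishes elsewhere. Then $\|\phi\|_2^2\le4$. Let $F(\alpha,\beta)$ be the difference in the statement, and let $\hat\phi_u$ be the unitary Fourier transform of $\phi(u,\cdot)$. The transform of $F$ in $\beta$ is
\[
\hat F(\alpha,\xi)=\int_0^1\hat\phi_u(\xi)\bigl(e^{i\xi(h_1u+h_2)}-1\bigr)e^{i\xi\alpha u}\,du .
\]
By Plancherel's theorem in $\alpha$ and the inequality $|e^{it}-1|^2\le2|t|$,
\[
\int_\R|\hat F(\alpha,\xi)|^2\,d\alpha\le\frac{2\pi}{|\xi|}\cdot8\delta|\xi|\int_0^1|\hat\phi_u(\xi)|^2\,du .
\]
Integrating over $\xi$ gives $\iint_{\R^2}F^2\le16\pi\delta\|\phi\|_2^2\le202\,\delta$.
\end{proof}

\begin{theorem}\label{thm:line}
Let $b=\lfloor n/2\rfloor$ and $\delta=2^{-(b-3)/(r+1)}$. Consider an $r$-round learner with $Q$ queries of tolerance $\tau\le1$, where $(Q+1)/\tau^2\le1/(2100\,\delta)$. There is a distribution on $\{-1,1\}^n$, labeled by a halfspace, on which the learner has error at least $(1-\tau)/2$ with probability at least $\frac9{10}$, for a suitable valid oracle.
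\end{theorem}

\begin{proof}
The hypothesis forces $\delta\le\frac14$. Let $\omega_j=(\alpha_j,\beta_j)$ be independent and uniform in $[0,1]^2$, for $j\le r+1$. Put
\[
\ell_i(u)=\sum_{j\le i}\delta^{j-1}(\alpha_ju+\beta_j).
\]
Draw $u\in[0,1)$ and $y\in\{-1,1\}$ uniformly, and let $v=\ell_{r+1}(u)+y\delta^{r+1}\in[-1,3)$. Round $u$ down to a multiple $\bar u$ of $2^{-b}$, and round $v$ down to a multiple $\bar v$ of $4\cdot2^{-b}$. The example $x$ consists of the $b$-bit binary encodings of these two grid points, padded if $n$ is odd.

The slope of $\ell_{r+1}$ is at most $\frac43$. So rounding changes $v-\ell_{r+1}(u)$ by less than $8\cdot2^{-b}=\delta^{r+1}$, and $y=\sgn(\bar v-\ell_{r+1}(\bar u))$. This is a halfspace in the bits of $x$.

View a query $\phi$ as a function of $(u,v)$, extended by zero outside $[0,1)\times[-1,3)$. Fix $i\le r+1$ and $\omega_1,\dots,\omega_{i-1}$, and put $\phi_i(u,t)=\phi(u,\ell_{i-1}(u)+\delta^{i-1}t)$. Given $y$, the expectation of $\phi$ is $R\phi_i(\alpha_i+h_1,\beta_i+h_2)$, where
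\[
h_1=\sum_{j>i}\delta^{j-i}\alpha_j,\qquad h_2=\sum_{j>i}\delta^{j-i}\beta_j+y\delta^{r+2-i}.
\]
These shifts do not depend on $\omega_i$, and $|h_1|+|h_2|\le4\delta$. By Lemma~\ref{lem:radon}, for each $y$ the conditional expectation differs from $R\phi_i(\alpha_i,\beta_i)$ by at most $202\,\delta$ in mean square.

For $i\le r$ take $a_i=R\phi_i(\alpha_i,\beta_i)$. Averaging over $y$ and applying Chebyshev's inequality gives condition (i) of Lemma~\ref{lem:rounds} with $p=202\,\delta/\tau^2$. For $i=r+1$, taking half the difference between the two labels gives condition (ii) with the same $p$. Finally $(Q+1)p\le\frac1{10}$, and we average over $\omega$.
\end{proof}

Both lower bounds in Theorem~\ref{thm:half} follow. For the first, decrease $\tau$ to at most $\frac14$. A learner of complexity $S$ then has $(Q+1)/\tau^2=O(S^3)$, so $S=\Omega(\delta^{-1/3})$. For the second, decrease $\tau$ below the desired advantage. Then $1/\delta\le\poly(n)$, so $r+1=\Omega(n/\log n)$.

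\subsection{A nearly matching upper bound on the number of rounds}

\begin{theorem}
There is an $O(n)$-round learner of complexity $\poly(n)$ that learns halfspaces on $\{-1,1\}^n$ under every distribution to error $\frac12-\Omega(n^{-11/2})$.
\end{theorem}

\begin{proof}
Append a coordinate equal to $1$, and let $m=n+1$, which we may assume is at least $4$. Write the target so that $y\langle w,x\rangle>0$ at every point. Put $\eta=m^{-5}/20$ and $\tau=\eta/(4m)$.

The learner maintains a set $X$, initially the whole domain. Let $L$ be its span and $j=\dim L$. Let $E\subseteq L$ be the origin-centered ellipsoid of least volume containing $X$, and let $A:L\to\R^j$ map $E$ linearly onto the unit ball. In one batch the learner estimates the matrix $\ex[1_X(x)(Ax)(Ax)^{\mathsf T}]$, with error at most $\eta/4$ in operator norm.

Suppose the least eigenvalue of the estimate is at least $\eta$. Let $w'$ be the unit vector for which $\langle w',Ax\rangle$ is a positive multiple of $\langle w,x\rangle$ on $L$. Then
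\[
\ex[1_X\,y\langle w',Ax\rangle]=\ex[1_X|\langle w',Ax\rangle|]\ge\ex[1_X\langle w',Ax\rangle^2]\ge\eta/2 .
\]
So one of the functions $\pm1_X(x)(Ax)_i$ has correlation at least $\eta/(2\sqrt m)$ with $y$. Correlational queries find one with correlation at least $\eta/(4\sqrt m)$, and the learner outputs it.

Otherwise the learner knows a unit vector $v$ with $\ex[1_X\langle v,Ax\rangle^2]\le2\eta$. It \emph{cuts}, replacing $X$ by $X'=\{x\in X:|\langle v,Ax\rangle|\le m^{-2}\}$. By Markov's inequality a cut removes probability at most $1/(10m)$. Thus $X$ keeps probability at least $\frac12$ during the first $5m$ cuts. We show that there are at most $4m$ cuts.

Let $\det L$ be the covolume of the lattice $L\cap\Z^m$, and put $\Phi(X)=\vol(E)/\det L$. Initially $\Phi\le(2\sqrt m)^m\le m^m$. At all times $\Phi\ge2^j/j!\ge m^{-m}$, because $E$ contains a cross-polytope spanned by $j$ independent lattice points.

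Suppose a cut preserves the span. Then $j\ge2$, since for $j=1$ the set $X$ is a single point and the cut would remove it. The set $AX'$ lies in the ellipsoid
\[
\{z:(1-1/j)\|z\|^2+m^4\langle v,z\rangle^2/j\le1\}.
\]
Its volume is at most $\sqrt{ej}/m^2\le1/m$ times that of the unit ball. So $\Phi$ drops by a factor of at least $m$.

Suppose instead that the span drops by $t$ dimensions. Form a chain $\operatorname{span}X'=L_0\subset\dots\subset L_t=L$ by adding one point $x_i\in X$ at a time. The distance from $x_i$ to $L_{i-1}$ is at least $\det L_i/\det L_{i-1}$. Also $E\cap L_i$ contains the double cone over $E\cap L_{i-1}$ with apexes $\pm x_i$. Hence
\[
\frac{\vol(E\cap L_{i-1})}{\det L_{i-1}}\le m\,\frac{\vol(E\cap L_i)}{\det L_i},
\]
and so $\Phi(X')\le m^t\Phi(X)$.

There are at most $m$ cuts of the second kind, and together they increase $\Phi$ by a factor of at most $m^m$. Therefore there are at most $3m$ cuts of the first kind.
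\end{proof}

This completes the proof of Theorem~\ref{thm:half}.

\section{Consequences for private and communication-limited learning}

Consider a protocol with $N$ users, each holding one independent example and speaking once. In each of $r$ rounds, a server assigns randomized maps with finite range to some new users, and receives the images of their examples. A map is \emph{$1$-locally private} if changing the example changes the probability of each message by a factor of at most $e$.

\begin{corollary}
Suppose such a protocol solves, with probability at least $\frac23$, the agnostic problem in Theorem~\ref{thm:agnostic} or the PAC problem with error $\frac13$ in Theorem~\ref{thm:half}. Let $S$ be the corresponding lower bound on complexity, under the hypotheses of that theorem. If all maps are $1$-locally private, then $N\log(2N)=\Omega(S)$. If all messages have $B$ bits, then $N2^B=\Omega(S)$.
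\end{corollary}

\begin{proof}
We recall the standard simulations \cite{KLNRS11,BD98,SVW16}, to check that they preserve rounds. For a $B$-bit map, query the probability of each message with tolerance $\tau$. One can then sample a message to within total variation distance $2^B\tau$.

For a private map, fix a reference example and draw $t$ candidate messages from its output distribution. For each candidate, query the ratio of its probability under the user's example to its probability under the reference example, divided by $e$. Accept each candidate with probability equal to the answer, truncated to $[0,1]$, and return the first one accepted. This is rejection sampling, with total variation error at most $t\tau+(1-1/e)^t$.

In both cases all queries for a round are chosen together. Take $t=O(\log(2N))$, and take $\tau$ small enough that the error per user is at most $1/(10N)$. This gives an $r$-round learner that succeeds with probability more than $\frac12$. Its complexity is $O(N2^B)$ in the first case and $O(N\log(2N))$ in the second.
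\end{proof}

In particular, $1$-locally private learning of halfspaces on $\{-1,1\}^n$ from polynomially many users, each speaking once, takes $\Omega(n/\log n)$ rounds.

\end{document}
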